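# Each Multiplication in a Sigma-Pi Network Removes One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—*This paper determines, up to logarithmic factors, the best degree of approximation available to single hidden layer sigma-pi networks of each order. Suppose that the targets have $r$ variables and $s$ bounded derivatives, and that at most $l\le r$ hidden units are multiplied together. Uniform accuracy $\varepsilon$ then requires at least a constant times $\varepsilon^{-(r-l)/s}$ units, whatever the squashing function. We prove that $O(\varepsilon^{-(r-l)/s}\log^{l-1}(1/\varepsilon))$ units suffice with one fixed squashing function. A typical continuous squashing function, in the sense of Baire category, will serve, although the logistic will not. At $l=r$ the power of $\varepsilon$ disappears, so polylogarithmically many units in one hidden layer suffice. In particular, Lipschitz functions of two variables are approximated exponentially fast by sums of products of pairs of units, and this rate is nearly optimal.*

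**Keywords**—Sigma-pi networks, Degree of approximation, Ridge functions, Linear superpositions, Squashing functions, Fejér kernel.

## 1. INTRODUCTION

Hornik, Stinchcombe, and White (1989) reached their universal approximation theorem in two steps. They first treated $\Sigma\Pi$ networks, which multiply the outputs of hidden units before summing them. They then removed the products to obtain ordinary $\Sigma$ networks. In closing they asked, for both architectures, how quickly the error falls as hidden units are added.

For $\Sigma$ networks the answer is now known. Consider targets with $r$ variables and $s$ bounded derivatives. With the logistic function, about $\varepsilon^{-r/s}$ units are necessary and sufficient for accuracy $\varepsilon$ (Mhaskar, 1996; Maiorov & Meir, 2000). The best possible squashing function lowers this only to $\varepsilon^{-(r-1)/s}$ (Maiorov, 1999; Maiorov & Pinkus, 1999; Geuchen, Salanevich, Schavemaker, & Voigtlaender, 2024). With two hidden layers, on the other hand, a suitable activation function gives arbitrary accuracy from a fixed number of units (Maiorov & Pinkus, 1999; Cheng, Wang, & Wang, 2026). Like the superposition theorem of Kolmogorov (1957), these last results depend on feeding one highly irregular function into another.

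A $\Sigma\Pi$ network cannot do this, because each of its units sees only an affine function of the input. Are its products merely a convenience for proofs, or do they change the degree of approximation? Counting suggests that they change nothing. A target at resolution $1/m$ contains $m^r$ independent numbers, and a function of one variable at that resolution contains $m$, so $m^{r-1}$ units appear necessary however they are combined. We show that this reasoning is wrong. Products of $l$ units lower the exponent from $r-1$ to exactly $r-l$, and products of $r$ units leave only a power of $\log m$.

The closest earlier work is that of Geuchen et al. (2024). They found the exponent $r-l$ for sums of *arbitrary functions of $l$ linear forms*, where $l<r$. Their lower bound applies to products, and we use it. Their upper bound does not apply, since a product of $l$ univariate functions is a very special function of $l$ variables. Products of functions of the separate coordinates are classical and give only polynomial rates (see Temlyakov, 2003, for two variables). Ben-Shaul, Galanti, and Dekel (2023) obtained polynomial rates for deep multiplicative networks. Vitushkin and Henkin (1967) showed that sums $\sum_{j\le q}p_j(x)h_j(t_j(x))$, with fixed continuous $p_j$ and fixed smooth $t_j$, are nowhere dense among continuous functions of two variables. Our results show that, for suitable $p_j$ and linear $t_j$, their obstruction is exponentially small in $q$ on Lipschitz functions. For single hidden layer $\Sigma\Pi$ networks we know of no earlier upper bound better than the $\varepsilon^{-(r-1)/s}$ inherited from $\Sigma$ networks.

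Our construction uses the fact that a Fejér kernel has mean one while its square root has small mean. Kernels of this kind, and their products at widely separated frequencies, are familiar from Riesz products and Menshov's theory of trigonometric series (see Kozma & Olevskii, 2001). The use of shifted copies of a function also has a precedent in the communication protocols of Pudlák, Rödl, and Sgall (1997). The additional idea here is that a multiplying unit can adjust the phase of each kernel as the input varies. This makes the error small at every input, and for exponentially many frequencies at once.

Section 2 states the results. Section 3 discusses their scope and some remaining questions. All proofs are collected in the appendix.

## 2. MAIN RESULTS

Throughout, $r\ge2$ and $s\ge1$ are integers, $B$ is the closed unit ball of $R^r$, and $\|f\|=\sup_{x\in B}|f(x)|$. We first attach a size to the networks of Hornik et al.

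**Definition 2.1**

For $G:R\to R$, let $\Sigma\Pi^r_{q,l}(G)$ be the class of functions

$$g(x)=\sum_{j=1}^q\beta_j\prod_{k=1}^{l_j}G(A_{jk}(x)),\qquad 1\le l_j\le l,$$

where $\beta_j\in R$ and the $A_{jk}:R^r\to R$ are affine. We call $l$ the *order*. The number of *hidden units* is $\sum_j l_j$. □

Order one gives the $\Sigma$ networks. Every factor is counted as a separate unit, and the weights are unrestricted.

**Definition 2.2**

A *ridge function* has the form $x\mapsto\varphi(w\cdot x)$ with $\varphi$ continuous. The *modulus of continuity* of $f\in C(B)$ is $\omega(f,\lambda)=\sup\{|f(x)-f(y)|:x,y\in B,\ |x-y|\le\lambda\}$. □

Our first result involves no activation function.

**Theorem 2.1**

There is an absolute constant $C$ with the following property. For every $r$ and every $0<\lambda\le1/2$ there are an integer

$$q\le\big(C\log(r/\lambda)\big)^{r-1},$$

vectors $w_1,\dots,w_q$, and functions $p_1,\dots,p_q$, each a product of $r-1$ ridge functions, such that every $f\in C(B)$ satisfies

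$$\sup_{x\in B}\Big|f(x)-\sum_{j=1}^q p_j(x)\,h_j(w_j\cdot x)\Big|\le3\,\omega(f,\lambda)$$

for suitable continuous $h_j:R\to R$. The $h_j$ depend linearly on $f$. □

As in Kolmogorov's theorem, only one univariate function in each term depends on the target. Here, however, the inner functions are linear, and the number of terms grows slowly with the accuracy. For $r=2$ the approximation produced by the proof is

$$\sum_{j=1}^q c_j(x_1)\,h_j(x_1+\epsilon_jx_2),$$

with fixed small numbers $\epsilon_j$, and its error for Lipschitz $f$ is $O(e^{-cq})$.

We next pass from arbitrary ridge functions to a single activation function.

**Definition 2.3**

A *squashing function* is a nondecreasing $\Psi:R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A continuous $G:R\to R$ is *flexible* if the sums $\sum_{k=1}^3\beta_kG(a_kt+b_k)$ are dense in $C[-1,1]$. □

Maiorov and Pinkus (1999) constructed a flexible squashing function that is analytic and strictly increasing. The property is also typical.

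**Lemma 2.1.** In the complete metric space of continuous squashing functions with the uniform metric, the flexible ones contain a dense $G_\delta$ set. □

**Corollary 2.1**

There is an absolute constant $C$ such that, for every flexible $G$, every $f\in C(B)$, and every $0<\lambda\le1/2$, some $g\in\Sigma\Pi^r_{q,r}(G)$ with $q\le(C\log(r/\lambda))^{r-1}$ satisfies $\|f-g\|\le4\,\omega(f,\lambda)$. □

To compare different orders we fix a class of targets.

**Definition 2.4**

Let $W^s_r$ consist of the $f\in C(B)$ whose weak partial derivatives of orders $0,\dots,s$ are bounded by $1$ in absolute value. Let $Q_l(\varepsilon;G)$ be the least $q\geq1$ such that for each $f\in W^s_r$ there is a $g\in\Sigma\Pi^r_{q,l}(G)$ with $\|f-g\|\le\varepsilon$. Let $N(\varepsilon;G)$ be the least number of hidden units that suffices for this purpose when the order is unrestricted. □

Clearly $N\le lQ_l$. The following is our central result.

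**Theorem 2.2**

There are constants $c,C>0$, depending only on $r$ and $s$, such that the following hold for $1\le l\le r$ and $0<\varepsilon\le1/2$.

(a) For every flexible $G$,
$$Q_l(\varepsilon;G)\le C\,\varepsilon^{-(r-l)/s}\,\big(\log(1/\varepsilon)\big)^{l-1}.$$

(b) For every Borel measurable $G$ that is bounded on bounded sets,
$$Q_l(\varepsilon;G)\ge c\,\varepsilon^{-(r-l)/s}.\qquad\square$$

Thus each further factor lowers the effective dimension of the problem by exactly one. Apart from logarithms, products of $l$ univariate functions approximate $W^s_r$ as well as arbitrary functions of $l$ linear forms do. The new assertion is (a) for $l\ge2$. The case $l=1$ is known, and (b) follows directly from Geuchen et al. (2024).

At $l=r$ part (b) says nothing, and one may ask whether a fixed number of units would do, as it does with two hidden layers. It would not.

**Theorem 2.3**

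There are $c,\varepsilon_0>0$, depending only on $r$ and $s$, such that for every function $G:R\to R$ and every $0<\varepsilon<\varepsilon_0$,

$$N(\varepsilon;G)\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

This remains true if each unit has its own activation function, chosen with knowledge of the target. □

**Corollary 2.2**

Let $G$ be flexible and fix $l$. Then $Q_l(\varepsilon;G)$ is bounded by a power of $\log(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $l\ge r$. For $r=2$ and small $\varepsilon$,

$$c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\le N(\varepsilon;G)\le2Q_2(\varepsilon;G)\le C\log(1/\varepsilon),$$

whereas $Q_1(\varepsilon;G)\ge c\,\varepsilon^{-1/s}$. □

In the plane, then, multiplying units in pairs saves an exponential number of them, and longer products can save at most a further factor of order $\log\log(1/\varepsilon)$.

Finally, some hypothesis on $G$ is needed in Theorem 2.2(a). The counting argument of Bartlett and Williamson (1996) and Maiorov and Meir (2000) extends to products and gives the following.

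**Theorem 2.4**

Let $\Psi(t)=1/(1+e^{-t})$. Then $N(\varepsilon;\Psi)\ge c\,\varepsilon^{-r/s}/\log(1/\varepsilon)$ for all small $\varepsilon$, where $c>0$ depends only on $r$ and $s$. □

## 3. DISCUSSION AND CONCLUDING REMARKS

For denseness, it matters neither which squashing function is used nor whether products are allowed. For the degree of approximation, both choices matter a great deal. Without products, every squashing function needs a power of $1/\varepsilon$ units. With the logistic function, every order does. With order $r$ and a typical squashing function, a power of $\log(1/\varepsilon)$ is enough. Single hidden layer $\Sigma\Pi$ networks therefore lie strictly between $\Sigma$ networks with one hidden layer, whose optimal size is polynomial, and those with two, whose optimal size is bounded.

These are statements about the limits of an architecture, and they do not supply a training method. The class $W^s_r$ has metric entropy of order $\varepsilon^{-r/s}$, so a very small network must hold a great deal of information in each unit. In Theorem 2.1 that information resides in the fine structure of the $h_j$. In Corollary 2.1 it resides in the precise values of the weights. No saving in bits or in training instances is claimed.

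Two questions are not settled here. The first is the exact power of the logarithm in Theorem 2.2. For $l=r=2$ our bounds differ by a factor $\log\log(1/\varepsilon)$, while for $l=r>2$ they place the exponent between $1$ and $r-1$. The second is the dependence on the input dimension at order $l=r$. The bound of Corollary 2.1 is explicit in $r$, but it still grows at least exponentially.

## MATHEMATICAL APPENDIX

We use three published results.

**Jackson's Theorem**

For $f\in W^s_r$ and $m\ge1$ there is a real trigonometric polynomial $S(x)=\sum\gamma_ke^{ik\cdot x}$, with $k\in\{-m,\dots,m\}^r$, such that $\|f-S\|\le Cm^{-s}$ and $|\gamma_k|\le C$. Here $C=C(r,s)$.

This is the periodic theorem (Lorentz, 1966, ch. 6), applied after extending $f$ to $R^r$ (Stein, 1970, ch. VI) and cutting it off smoothly inside $(-\pi,\pi)^r$.

**Ridge Lower Bound** (Geuchen et al., 2024, Theorem 1.1)

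Let $l<r$. There is a $c=c(r,l,s)>0$ such that for every $q$ some $f\in W^s_r$ satisfies

$$\int_B\Big|f(x)-\sum_{j=1}^q\varrho_j(L_jx)\Big|\,dx\ge c\,q^{-s/(r-l)}$$

for all linear maps $L_j:R^r\to R^l$ and all $\varrho_j:R^l\to R$ with $\varrho_j\circ L_j$ integrable on $B$.

**Warren's Theorem** (Warren, 1968; for this form see Goldberg & Jerrum, 1995)

A list of $M$ real polynomials of degree at most $\Delta$ in $v\le M$ variables takes at most $(8e\Delta M/v)^v$ sign vectors in $\{-1,0,1\}^M$.

The upper bounds rest on the next four lemmas. Put $D=9999$.

**Lemma A.1.** There is a nonnegative $F(\theta)=\sum_{|\nu|\le D}F_\nu e^{i\nu\theta}$ with $F_0=1$, $|F_\nu|\le1$, and

$$\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta)^{1/2}\,d\theta\le\frac18.$$

*Proof*

Take the Fejér kernel, $F_\nu=1-|\nu|/10^4$. For $0<|\theta|\le\pi$,

$$F(\theta)^{1/2}=\frac{|\sin(10^4\theta/2)|}{100\,|\sin(\theta/2)|}\le\frac1{100}\min\Big\{10^4,\frac{\pi}{|\theta|}\Big\}.$$

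The mean of the right side is $(1+\log10^4)/100<1/8$. □

Fix a finite index set $\Lambda$. A *system* is a family $a=(a_k)_{k\in\Lambda}$ of bounded, Lipschitz, complex-valued functions on $R$. We measure it by

$$V(a)=\sup_{u\in R}\ \sum_{k\in\Lambda}|a_k(u)|^{1/2}.$$

The following lemma is the main step. It halves $V$ at the cost of $2D$ products, however large $\Lambda$ may be.

**Lemma A.2.** Let $a$ be a system, let $\kappa_k\in R$ for $k\in\Lambda$, and let $\eta>0$. There are a number $T>0$, a system $a'$, and, for $1\le|\nu|\le D$, systems $b_\nu$ and continuous complex functions $c_\nu$, such that

$$V(a')\le V(a)/2,\qquad V(b_\nu)=V(a),\qquad|c_\nu|\le1,$$

and such that for all $k\in\Lambda$, $u\in R$, and $|t|\le1$,

$$\Big|a_k(u)e^{i\kappa_kt}-a'_k(u)e^{i\kappa_kt}-\sum_{1\le|\nu|\le D}c_\nu(u)\,b_{\nu k}\Big(u+\frac t{\nu T}\Big)\Big|\le\eta.\tag{1}$$

*Proof*

We may suppose that $V=V(a)>0$. Let $K$ be a common Lipschitz constant for the $a_k$, and put $T=1+2DK/\eta$. Define

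$$U(u,\theta)=\sum_{k\in\Lambda}\big(|a_k(u)|\,F(\kappa_kTu+\theta)\big)^{1/2}.$$

By Lemma A.1, for each $u$ the mean of $U(u,\cdot)$ over a period is at most $V/8$. Each summand is the square root of a nonnegative Lipschitz function, so $U$ is uniformly continuous on $R^2$. Choose $\rho>0$ such that $|U(u,\theta)-U(u',\theta)|\le V/8$ whenever $|u-u'|\le\rho$. For each integer $j$ choose $\theta_j$ with $U(j\rho,\theta_j)\le V/8$.

Let $H_j(u)=\max\{0,1-|u/\rho-j|\}$. These functions sum to one, and at most two of them are positive at any point. Moreover, $H_j(u)>0$ implies $U(u,\theta_j)\le V/4$. For $|\nu|\le D$ set

$$c_\nu(u)=F_\nu\sum_jH_j(u)e^{i\nu\theta_j}.$$

Then $c_\nu$ is Lipschitz, $|c_\nu|\le1$, and $c_0=1$. Define the system $a'$ by

$$a'_k(u)=a_k(u)\sum_jH_j(u)F(\kappa_kTu+\theta_j)=a_k(u)\sum_{|\nu|\le D}c_\nu(u)e^{i\nu\kappa_kTu}.\tag{2}$$

Because the square root is subadditive, the first expression in (2) gives

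$$\sum_k|a'_k(u)|^{1/2}\le\sum_{j:\,H_j(u)>0}U(u,\theta_j)\le V/2.$$

Now put $b_{\nu k}(v)=-a_k(v)e^{i\nu\kappa_kTv}$, so that $b_\nu$ is a system with $V(b_\nu)=V$. For $\nu\neq0$ write $v_\nu=u+t/(\nu T)$. Then $\nu\kappa_kTv_\nu=\nu\kappa_kTu+\kappa_kt$. Since $c_0=1$, the second expression in (2) yields

$$\big(a_k(u)-a'_k(u)\big)e^{i\kappa_kt}=-\sum_{1\le|\nu|\le D}c_\nu(u)\,a_k(u)\,e^{i\nu\kappa_kTv_\nu}.$$

The left side of (1) is therefore at most $\sum_{1\le|\nu|\le D}|a_k(v_\nu)-a_k(u)|\le2DK/T\le\eta$. □

For integers $d,n\ge0$ put $E(d,n)=(2D)^d\binom{n+d}{d}$. Pascal's rule gives

$$E(d,n)=E(d,n-1)+2D\,E(d-1,n),\qquad d,n\ge1.\tag{3}$$

**Lemma A.3.** Let $\tau,\eta>0$, let $a$ be a system with $V(a)\le2^n\tau$, and let $\kappa_k\in R^d$ for $k\in\Lambda$. Then there are $q\le E(d,n)$, vectors $w_j\in R^{d+1}$, products $p_j$ of $d$ complex-valued ridge functions, and continuous complex functions $h_{jk}$, such that

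$$\Big|a_k(u)e^{i\kappa_k\cdot z}-\sum_{j=1}^qp_j(y)\,h_{jk}(w_j\cdot y)\Big|\le E(d,n)\tau^2+\eta$$

for all $k\in\Lambda$ and all $y=(u,z)\in R\times[-1,1]^d$. The $p_j$ and $w_j$ do not depend on $k$.

*Proof*

We use induction on $d+n$. If $d=0$, take one term with $p_1=1$, $w_1=1$, and $h_{1k}=a_k$. If $n=0$, take no terms, since $|a_k|\le V(a)^2\le\tau^2$.

Suppose $d,n\ge1$. Write $z=(z',t)$ and $\kappa_k=(\kappa'_k,\kappa_{kd})$, and put $\eta'=\eta/(2D+2)$. Apply Lemma A.2 with the numbers $\kappa_{kd}$, and multiply by $e^{i\kappa'_k\cdot z'}$. This shows that $a_k(u)e^{i\kappa_k\cdot z}$ is within $\eta'$ of

$$a'_k(u)e^{i\kappa_k\cdot z}+\sum_{1\le|\nu|\le D}c_\nu(u)\,b_{\nu k}(v_\nu)\,e^{i\kappa'_k\cdot z'},\qquad v_\nu=u+\frac{t}{\nu T}.$$

To the first term apply the case $(d,n-1)$. To each family $b_{\nu k}(v)e^{i\kappa'_k\cdot z'}$ apply the case $(d-1,n)$ in the variables $(v,z')$. Use the tolerance $\eta'$ each time.

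The map $y\mapsto(v_\nu,z')$ is linear and sends $R\times[-1,1]^d$ into $R\times[-1,1]^{d-1}$. Hence ridge functions of $(v_\nu,z')$ are ridge functions of $y$. Multiplication by $c_\nu(u)$ adds one ridge factor, independent of $k$, and does not increase the error. By (3) there are at most $E(d,n)$ terms in all, and the total error is at most $E(d,n)\tau^2+(2D+2)\eta'$. □

**Lemma A.4.** There is an absolute constant $C_0$ with the following property. Let $l\ge2$, let $0<\delta<1$, and let $\Lambda$ be a set of at most $M$ vectors in $R^l$. Then there are

$$q\le\big(C_0+C_0\,l^{-1}\log(M/\delta)\big)^{l-1},$$

vectors $w_j$, and products $p_j$ of $l-1$ real ridge functions, such that for all complex coefficients $\gamma_k$,

$$\Big|\mathrm{Re}\sum_{k\in\Lambda}\gamma_ke^{ik\cdot y}-\sum_{j=1}^qp_j(y)\,h_j(w_j\cdot y)\Big|\le\delta\sum_{k\in\Lambda}|\gamma_k|$$

on $R\times[-1,1]^{l-1}$. Here the $h_j$ are real continuous functions that depend real-linearly on $(\gamma_k)$.

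*Proof*

Apply Lemma A.3 with $d=l-1$, $a_k(u)=e^{ik_1u}$, and $\kappa_k=(k_2,\dots,k_l)$. Then $V(a)\le M$. Take

$$n=\big\lceil\log_2\big(2(4D)^dM^2/\delta\big)\big\rceil,\qquad\tau=M2^{-n},\qquad\eta=\delta/2.$$

Since $\binom{n+d}{d}\le2^{n+d}$, we have $E(d,n)\tau^2\le(4D)^dM^22^{-n}\le\delta/2$. Each $e^{ik\cdot y}$ is therefore approximated to within $\delta$, with the same $p_j$ and $w_j$ for all $k$.

Multiply by $\gamma_k$ and sum over $k$. This does not increase the number of terms. Split each of the $d$ factors of $p_j$ into real and imaginary parts, expand, absorb the powers of $i$ into the last factor, and take the real part. The number of resulting terms is at most

$$2^dE(d,n)\le\big(4De(1+n/d)\big)^d.$$

The stated bound follows from $n\le2+d\log_2(4D)+2\log_2(M/\delta)$ and $d\ge l/2$. □

**Proof of Theorem 2.1**

Write $\omega=\omega(f,\lambda)$. Because $B$ is convex, $\omega(f,t)\le(1+t/\lambda)\omega$ for all $t\geq0$. Let $P$ be the nearest point projection onto $B$, and define

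$$f^*(x)=f\big(P(\arcsin\sin x_1,\dots,\arcsin\sin x_r)\big)-f(0).$$

This function is $2\pi$-periodic in each variable and equals $f-f(0)$ on $B$. The inner maps do not increase distances, so

$$|f^*(x)-f^*(y)|\le(1+|x-y|/\lambda)\,\omega,\qquad|f^*|\le2\omega/\lambda.$$

The Fejér kernel of degree $m$, normalized as a probability density on $[-\pi,\pi]$, has first absolute moment $O(m^{-1}\log(m+1))$. This is at most $C_1m^{-1/2}$ for an absolute constant $C_1$. Let $m=\lceil(C_1r/\lambda)^2\rceil$, and let $S$ be the convolution of $f^*$ with the product of $r$ such kernels. Then

$$|S-f^*|\le(1+rC_1m^{-1/2}/\lambda)\,\omega\le2\omega.$$

The real trigonometric polynomial $S$ has frequencies in a fixed set of size $M=(2m+1)^r$. Its coefficients are linear in $f$ and bounded by $2\omega/\lambda$. Lemma A.4, with $l=r$ and $\delta=\lambda/(2M)$, approximates $S$ on $B$ to within $\omega$. One further term, with $p_j=1$, supplies the constant $f(0)$. Finally, $\log(M/\delta)$ is at most an absolute constant times $r\log(r/\lambda)$, which gives the bound on $q$. □

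**Proof of Lemma 2.1**

For a polynomial $\varphi$ with rational coefficients and an integer $j\ge1$, let $O(\varphi,j)$ be the set of continuous squashing functions for which some sum of three units is at distance less than $1/j$ from $\varphi$ on $[-1,1]$. These countably many sets are open, and every member of their intersection is flexible. By Baire's theorem it is enough to show that each is dense.

Write $\varphi=\varphi_1-\varphi_2$, with both functions continuous and strictly increasing on $[-1,1]$. Given $\Psi$ and $\delta>0$, choose two disjoint compact intervals $I_1,I_2$, over each of which $\Psi$ rises by a positive amount less than $\delta$. Let $A_k$ be the increasing affine map of $[-1,1]$ onto $I_k$. On $I_k$, replace $\Psi$ by the increasing affine function of $\varphi_k\circ A_k^{-1}$ that agrees with $\Psi$ at the endpoints.

The result $\tilde\Psi$ is a continuous squashing function within $\delta$ of $\Psi$. On $[-1,1]$, $\varphi$ is a linear combination of $\tilde\Psi\circ A_1$, $\tilde\Psi\circ A_2$, and a constant. A third unit with zero input weight supplies the constant. □

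**Lemma A.5.** If $G$ is flexible, then every sum of $q$ products of at most $l$ real ridge functions is a uniform limit on $B$ of members of $\Sigma\Pi^r_{3^lq,\,l}(G)$.

*Proof*

Write each factor as $\varphi(w\cdot x)$ with $|w|\le1$. Approximate $\varphi$ on $[-1,1]$ by a sum of three units, and expand the products. □

**Proof of Corollary 2.1**

If $\omega(f,\lambda)=0$, then $f$ is constant and one unit represents it. Otherwise combine Theorem 2.1 with Lemma A.5, noting that $3^r\le9^{r-1}$. □

**Proof of Theorem 2.2**

(a) Here $C$ denotes constants depending only on $r$ and $s$. Let $f\in W^s_r$ and $m\ge2$. Take $S$ from Jackson's Theorem, so that $\sum|\gamma_k|\le Cm^r$.

*Step 1:* We replace $S$ by $Cm^{r-l}$ trigonometric polynomials, each in $l$ linear forms. Divide the frequencies into $r$ classes, according to the first index $j$ at which $|k_j|$ is largest. It is enough to treat each class separately. After permuting coordinates, we may suppose that $|k_1|=\max_j|k_j|$ throughout the class.

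Fix a smooth $\chi$, supported in $(-\pi,\pi)$ and equal to $1$ on $[-1,1]$. For real $\xi$, let $\alpha_\nu(\xi)$ be the Fourier coefficients of $\chi(t)e^{i\xi t}$. Integration by parts gives $|\alpha_\nu(\xi)|\le C(1+|\nu-\xi|)^{-s-r-1}$. Hence, for $|\xi|\le m$ and $|t|\le1$,

$$\sum_\nu|\alpha_\nu(\xi)|\le C,\qquad\Big|e^{i\xi t}-\sum_{|\nu|\le2m}\alpha_\nu(\xi)e^{i\nu t}\Big|\le Cm^{-s-r}.\tag{4}$$

For $x\in B$ and each $j>l$, apply (4) with $\xi=mk_j/k_1$ and $t=k_1x_j/m$. (If $k_1=0$ then $k=0$, and we take $\xi=0$.) We have $|\xi|\le m$, $|t|\le1$, and $\xi t=k_jx_j$. For $\mu=(\mu_{l+1},\dots,\mu_r)\in\{-2m,\dots,2m\}^{r-l}$, put

$$L_\mu x=\Big(x_1+\frac1m\sum_{j>l}\mu_jx_j,\ x_2,\dots,x_l\Big)\in R\times[-1,1]^{l-1}.$$

Multiplying the $r-l$ expansions, we obtain

$$\Big|e^{ik\cdot x}-\sum_\mu\alpha_{\mu k}\,e^{i(k_1,\dots,k_l)\cdot L_\mu x}\Big|\le Cm^{-s-r},\qquad\sum_\mu|\alpha_{\mu k}|\le C.$$

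When $l=r$ there is just one term, and $L_\mu$ is the identity.

Now multiply by $\gamma_k$ and sum over the class. The contribution of the class to $S=\mathrm{Re}\,S$ is within $Cm^{-s}$ of $\sum_\mu\mathrm{Re}\,S_\mu(L_\mu x)$. Each $S_\mu$ is a trigonometric polynomial in $l$ variables with at most $(2m+1)^l$ frequencies. The absolute values of the coefficients of all the $S_\mu$ together sum to at most $Cm^r$.

*Step 2:* If $l=1$, each $\mathrm{Re}\,S_\mu(L_\mu x)$ is already a ridge function. If $l\ge2$, apply Lemma A.4 to each $S_\mu$ with $\delta=m^{-s-r}$. This uses at most $C(\log m)^{l-1}$ products for each $\mu$, and the errors add up to at most $Cm^{-s}$.

In either case, $f$ is within $Cm^{-s}$ of a sum of at most $Cm^{r-l}(\log m)^{l-1}$ products of $l$ ridge functions. Choose the least $m\ge2$ that makes this error at most $\varepsilon/2$, and apply Lemma A.5.

(b) For $l=r$ this is trivial. For $l<r$, each term of a member of $\Sigma\Pi^r_{q,l}(G)$ has the form $\varrho(Lx)$ with $L:R^r\to R^l$ linear, and it is bounded and measurable on $B$. If $q=Q_l(\varepsilon;G)$ is finite, the Ridge Lower Bound gives $cq^{-s/(r-l)}\le\varepsilon\,\mathrm{vol}(B)$. □

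The two remaining theorems use the same targets. Fix a smooth $\psi:R^r\to[0,1]$, supported in $(-1,1)^r$ and equal to $1$ on $[-1/2,1/2]^r$. For $0<\eta\le1$ and signs $\sigma_z=\pm1$, put

$$Y(x)=\sum_{z\in Z^r}\sigma_z\,\psi(x/\eta-z).\tag{5}$$

There is a $C_2=C_2(r,s)\ge1$ such that $Y$ has Lipschitz constant at most $C_2/\eta$ and $\eta^sY/C_2\in W^s_r$, for all choices of $\eta$ and of the signs.

**Proof of Theorem 2.3**

Any network with at most $n$ units, with arbitrary activation functions, can be written as

$$g(x)=\sum_{J\in\mathcal J}\ \prod_{j\in J}\varphi_j(w_j\cdot x).\tag{6}$$

Here $\mathcal J$ is one of the at most $2^n$ partitions of $\{1,\dots,n\}$ into consecutive blocks, and the $\varphi_j$ are arbitrary real functions. For large $n$ we find one $f\in W^s_r$ that is far from every such $g$. We test on boxes whose edges are orthogonal to the $w_j$, a standard device for ridge functions (see Braess & Pinkus, 1993).

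*Step 1:* Put $L=100n^2$ and $M=L^n$. For an $n$-tuple $u=(u_1,\dots,u_n)$ of unit vectors and $p\in\{0,\dots,L-1\}^n$, let

$$x_p(u)=\sum_{j=1}^np_j(2L)^{-j}u_j.$$

Since $(L-1)\sum_{j\ge1}(2L)^{-j}<1/2$, these $M$ points lie in $B$, and

$$|x_p(u)-x_p(u')|\le\tfrac12\max_j|u_j-u'_j|.\tag{7}$$

By considering the first index at which $p$ and $p'$ differ, we also find

$$|x_p(u)-x_{p'}(u)|>\tfrac12(2L)^{-n},\qquad p\ne p'.\tag{8}$$

*Step 2:* Given $g$ as in (6), choose each $u_j$ orthogonal to $w_j$, which is possible because $r\ge2$. Then $\varphi_j(w_j\cdot x_p(u))$ does not depend on $p_j$. Regard these values as $v=nL^{n-1}=M/(100n)$ free real variables. The numbers $g(x_p(u))$ are polynomials of degree at most $n$ in these variables, and the polynomials depend only on $\mathcal J$.

Let $\mathcal S\subset\{-1,1\}^M$ be the set of all sign vectors that these lists of polynomials take, with zero counted as positive. By Warren's Theorem,

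$$|\mathcal S|\le2^n(800en^2)^{M/(100n)}\le2^ne^{M/10}.$$

*Step 3:* In (5) take $\eta=(2L)^{-n}/(4\sqrt r)$, and let the signs be independent and uniform. For each $x$, the variable $Y(x)$ is symmetric and contains some $\sigma_z$ with coefficient $1$. Whatever the other signs, one value of that $\sigma_z$ gives $|Y(x)|\ge1$. So each of the events $Y(x)\ge1$ and $Y(x)\le-1$ has probability at least $1/4$. By (8), for fixed $u$ the variables $Y(x_p(u))$ involve disjoint sets of signs and are therefore independent.

Let $\mathcal N$ be an $(\eta/C_2)$-net of the unit sphere with at most $(3C_2/\eta)^r$ points. For fixed $\zeta\in\mathcal S$ and $u'\in\mathcal N^n$, the probability that $\zeta_pY(x_p(u'))>-1$ for all $p$ is at most $(3/4)^M\le e^{-M/4}$. The probability that this happens for some pair $(\zeta,u')$ is thus at most

$$2^n(3C_2/\eta)^{rn}e^{-3M/20}.$$

This is less than one for $n\ge n_0(r,s)$, because the first two factors are $\exp(O(n^2\log n))$. Fix signs for which it happens for no pair, and put $f=\eta^sY/C_2$.

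*Step 4:* Take any $g$ as in (6). Let $u$ be as in Step 2, and let $\zeta\in\mathcal S$ be the sign vector of the numbers $g(x_p(u))$. Choose $u'\in\mathcal N^n$ with $|u_j-u'_j|\le\eta/C_2$ for all $j$. For some $p$ we have $\zeta_pY(x_p(u'))\le-1$, and then (7) gives $\zeta_pY(x_p(u))\le-1/2$. Since $\zeta_pg(x_p(u))\ge0$,

$$\|f-g\|\ge\eta^s/(2C_2)>\exp(-C_3\,n\log n),$$

where $C_3=C_3(r,s)$. Hence $N(\varepsilon;G)>n$ whenever $n\ge n_0$ and $C_3n\log n\le\log(1/\varepsilon)$. The theorem follows. □

**Proof of Corollary 2.2**

Combine Theorems 2.2 and 2.3, using $Q_l\le Q_r$ for $l\ge r$. □

**Proof of Theorem 2.4**

Let $m$ be the largest integer such that $\eta=1/(m\sqrt r)$ satisfies $\eta^s/C_2>\varepsilon$. For small $\varepsilon$, $m\geq2$ and $m$ is of order $\varepsilon^{-1/s}$. The points $\eta z$, $z\in\{1,\dots,m\}^r$, lie in $B$, and $Y(\eta z)=\sigma_z$. Networks with $n=N(\varepsilon;\Psi)$ units must therefore produce all $2^{m^r}$ sign vectors on these points.

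At $\eta z$, a logistic unit takes the value $1/(1+y_0y_1^{z_1}\cdots y_r^{z_r})$, where the $y_j>0$ do not depend on $z$. Fix the grouping of the units into products, and multiply the output by all $n$ denominators. This preserves its sign and gives a polynomial of degree at most $\Delta=n(rm+1)+1$ in at most $v=n(r+2)$ variables.

If $v>m^r$, the bound already holds. Otherwise Warren's Theorem gives $2^{m^r}\le2^n(8e\Delta m^r)^v$. Since $n\le m^r$ in this case, we conclude that $m^r\le Cn\log m$. □
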